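\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[margin=1.1in]{geometry}
\usepackage[round]{natbib}
\usepackage[colorlinks,linkcolor=red,citecolor=blue]{hyperref}

\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{rem}{Remark}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\dto}{\overset{d}{\to}}
\newcommand{\pto}{\overset{p}{\to}}

\title{Specification testing for regressions: the limit of the Li--Zhu
statistic from the univariate central limit theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

{\small
\noindent{\bf Abstract:}
The null limit of a distance-based specification test is usually obtained from
the theory of degenerate U-statistics or from a central limit theorem in a
function space. We give a short proof of the limit theorem of Li and Zhu (2017)
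that uses neither. The Laplace transform of the underlying quadratic form equals
the characteristic function of one weighted sum of residuals, with weights drawn
from a Gaussian process. Given the weights, the univariate central limit theorem
applies, and bounded convergence removes the conditioning. No truncation or
tightness estimate is needed, and no assumption is added. The same identity
gives the limits under alternatives. A variance factor missing from the original
eigenvalue equation is restored, and two of the original limits under
alternatives are corrected.
}

\section{Introduction}\label{sec:intro}

A test of a parametric regression model can be calibrated only when the null
behaviour of its statistic is known. Consider the model
\begin{equation}\label{null}
  Y=g(X,\theta_0)+\varepsilon,\qquad E(\varepsilon|X)=0,
\end{equation}
with predictor $X\in R^p$, scalar response $Y$, known $g$ and unknown
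$\theta_0\in\Theta\subset R^d$. \citet{LZ} averaged the local smoothing
statistic of \citet{Zheng} over Gaussian projection directions and arrived at a
statistic $T_n$ that has no bandwidth. Their main result, Theorem 3.1, is that
under \eqref{null} this statistic converges in distribution to a shifted,
weighted sum of chi-square variables.

The usual proofs of this result and its relatives are of two kinds. The first
reduces the statistic to a degenerate U- or V-statistic. \citet{LZ} expand three
double sums and then cite \citet[Section 5.5.2]{Serfling}, whose proof truncates
a spectral expansion of the kernel and bounds the remainder uniformly in $n$.
\citet{LLS} make a similar reduction for a minimum distance estimator. The
second kind proves weak convergence of a residual process in a function space
and then takes its squared norm, as in \citet{BP}. In a recent semiparametric
version, \citet{E26} linearizes the process uniformly over the unit ball of a
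reproducing kernel Hilbert space and applies a Hilbert space central limit
theorem.

The second kind needs less algebra, and its most economical form known to us is
due to \citet{FR}. They start from the asymptotic normality of a linear
statistic for each fixed weight function. To reach the quadratic statistic they
require a trace condition and a uniform tail condition along an orthonormal
basis, and they pass to the limit through finite-dimensional approximations.
Thus both kinds of proof control infinitely many directions at once, either
explicitly or inside a cited theorem.

In this paper that step is removed. We also start from fixed weight functions,
but we reach the quadratic statistic by one exact identity and bounded
convergence. In particular, the effect of estimating $\theta_0$ has to be
computed for only one weight function at a time.

The ingredients have a history. The identity is the Gaussian linearization of a
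square, known as the Hubbard--Stratonovich transformation \citep{Hubbard};
\citet{HKZ} use its real-exponent form to bound tails of quadratic forms. The
closest construction in model checking is that of \citet{E24}, who writes kernel
statistics as averages of squared linear statistics over a Gaussian process. The
view of the adjusted kernel as the covariance of a projected Gaussian process
also comes from that line of work; see \citet{EU}. \citet{CA} derive limits
conditionally on a random direction. Our contribution is to average the complex
exponential of the linear statistic instead of its square. The integrand is then
bounded, so that pointwise convergence proves the theorem.

Section~\ref{sec:stat} defines the statistic and gives the identity.
Section~\ref{sec:asy} states the limits under the null and the alternatives.
Section~\ref{sec:ex} works out an example which shows that our corrections to
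the original formulas are necessary, and Section~\ref{sec:disc} comments on the
method. The conditions and proofs are in the Appendix.

\section{Test statistic and its linearization}\label{sec:stat}

\subsection{Basic idea}

Given a sample $\{(x_i,y_i)\}_{i=1}^n$, let $\hat\theta_n$ be a measurable
minimizer of $\sum_i\{y_i-g(x_i,\theta)\}^2$ over $\Theta$ and put
$\hat e_i=y_i-g(x_i,\hat\theta_n)$. The statistic of \citet{LZ} is
\[
  T_n=\frac1{n-1}\sum_{i\ne j}\hat e_i\hat e_j\,w(x_i,x_j),
  \qquad w(x,x')=\frac{1}{\sqrt{1+\|x-x'\|^2}} .
\]
Write $E_n$ for the sample average. Since $w(x,x)=1$,
\begin{equation}\label{diag}
  T_n=\frac n{n-1}\,(Q_n-E_n\hat e^2),
  \qquad Q_n=\frac1n\sum_{i,j=1}^n\hat e_i\hat e_j\,w(x_i,x_j).
\end{equation}
For a function $f$ on $R^p$, define
\[
  R_n(f)=\frac1{\sqrt n}\sum_{i=1}^n\hat e_if(x_i).
\]
Let $\xi$ be a centred Gaussian process with covariance $w$, independent of the
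data. Given the data, $R_n(\xi)$ is $N(0,Q_n)$. Therefore $Q_n\ge0$ and, with
$\ii=\sqrt{-1}$,
\begin{equation}\label{key}
  E\exp(-t^2Q_n/2)=E\exp\{\ii tR_n(\xi)\},\qquad t\in R.
\end{equation}
We find the limit of the right side by conditioning on $\xi$ instead of on the
data.

\subsection{Construction of the weights}

To condition in either order we need $\xi$ to be jointly measurable. No other
regularity of its paths is used.

\begin{lem}\label{lem:xi}
Let $\gamma=(\gamma_1,\gamma_2,\dots)$ be independent standard normal variables,
independent of the data. There is a process $\xi(x)$, $x\in R^p$, with
covariance $w$, which is a Borel function of $(x,\gamma)$ and whose values lie
in the $L^2$-closed linear span $\mathcal G$ of the $\gamma_k$. In particular,
$\xi$ is centred and Gaussian.
\end{lem}

\section{Asymptotic properties}\label{sec:asy}

Let $F$ be the distribution of $X$, let $\sigma^2(x)=E(\varepsilon^2|X=x)$, and
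put $d\nu=\sigma^2dF$. The inner product and norm of $L^2(\nu)$ are
$\langle\cdot,\cdot\rangle_\nu$ and $\|\cdot\|_\nu$. Dots denote derivatives in
$\theta$, and $\dot g(x)=\dot g(x,\theta_0)$. Define
\[
  H=\int\dot g\dot g^\top dF,\qquad
  E_1(x)=\int\dot g(x')w(x,x')\,dF(x'),\qquad
  B=\int\dot gE_1^\top dF,
\]
and
\begin{align*}
  h(x,x')&=w(x,x')-\dot g(x)^\top H^{-1}E_1(x')-\dot g(x')^\top H^{-1}E_1(x)\\
         &\qquad+\dot g(x)^\top H^{-1}BH^{-1}\dot g(x'),\\
  \mu_0&=\int\big(\dot g^\top H^{-1}BH^{-1}\dot g-2\dot g^\top H^{-1}E_1\big)\,d\nu .
\end{align*}
These are the symmetrized kernel $h$ and the constant $\mu_0$ of \citet{LZ}. Let
$\lambda_1\ge\lambda_2\ge\cdots$ be the nonzero eigenvalues, with multiplicity,
of
\begin{equation}\label{eigen}
  \int h(x,x')s(x')\sigma^2(x')\,dF(x')=\lambda s(x),\qquad s\in L^2(\nu),
\end{equation}
and let $s_1,s_2,\dots$ be orthonormal eigenfunctions for them. The list may be
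finite.

\subsection{Asymptotics under the null hypothesis}

\begin{thm}\label{thm:null}
Assume \eqref{null} and conditions (a)--(f) of the Appendix. Then
\[
  T_n\dto\sum_k\lambda_k(Z_k^2-1)+\mu_0
\]
with $Z_1,Z_2,\dots$ independent $N(0,1)$. In the homoscedastic case
$\sigma^2(x)\equiv\sigma_\varepsilon^2$, the shift reduces to
$\mu_0=-\sigma_\varepsilon^2E\{\dot g(X)^\top H^{-1}E_1(X)\}$.
\end{thm}

\begin{rem}
This is Theorem 3.1 of \citet{LZ}, under their conditions. Their eigenvalue
equation is printed without the factor $\sigma^2(x')$ and agrees with
\eqref{eigen} when $\sigma^2\equiv1$. The factor is implicit in their proof,
which ends with the U-statistic kernel $\varepsilon\varepsilon'h(x,x')$.
Section~\ref{sec:ex} shows that it cannot be omitted.
\end{rem}

\subsection{Power study}

The following theorem is not needed for Theorem~\ref{thm:null}, but it comes
from the same identity. Keep the law of $(X,\varepsilon)$ fixed and let
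\begin{equation}\label{alt}
  Y=g(X,\theta_0)+\delta_n\ell(X)+\varepsilon .
\end{equation}
With $X'$ an independent copy of $X$, put
\[
  \Delta_\mu=E\{\ell(X)\ell(X')h(X,X')\},\quad
  M(x)=2E\{h(x,X')\ell(X')\},\quad m_k=\langle M,s_k\rangle_\nu .
\]

\begin{thm}\label{thm:alt}
Assume \eqref{alt} and the conditions of the Appendix.
\begin{enumerate}
\item If $\delta_n=\delta$ is fixed, then $T_n/n\pto E\{r(X)r(X')w(X,X')\}$,
where $r(x)=g(x,\theta_0)+\delta\ell(x)-g(x,\theta^*)$ and $\theta^*$ is the
minimizer in condition (e).
\item If $\delta_n\to0$ and $\sqrt n\,\delta_n\to\infty$, then
$T_n/(n\delta_n^2)\pto\Delta_\mu$.
\item If $\delta_n=n^{-1/2}$, then
\[
  T_n\dto\sum_k\lambda_k(Z_k^2-1)+\sum_km_kZ_k+\Delta_\mu+\mu_0 .
\]
\end{enumerate}
\end{thm}

\begin{rem}
Part 2 agrees with Theorem 3.2 of \citet{LZ}. Their Part 1 has $\delta\ell$ in
place of $r$, which is the same when $\theta^*=\theta_0$. Their Part 3 asserts a
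normal limit, because the term that is quadratic in the errors is dropped in its
proof. By \eqref{diag} and $Q_n\ge0$, the limit is bounded below by
$-E\varepsilon^2$, so it cannot be a nondegenerate normal law.
\end{rem}

\section{An explicit example}\label{sec:ex}

Take $g(x,\theta)=\theta$, $\Theta=[-2,2]$ and $\theta_0=0$. Let $X=\pm1$ with
equal probabilities, and let $\varepsilon\sim N(0,\tau^2)$ be independent of
$X$, with $\tau>0$. On $\{-1,1\}$ we have $w(x,x')=1-\kappa+\kappa xx'$, where
$\kappa=(1-5^{-1/2})/2$. Hence $h(x,x')=\kappa xx'$ and
$\mu_0=-\tau^2(1-\kappa)$. In each case below the residuals sum to zero with
probability tending to one. Then $Q_n=\kappa(n^{-1/2}\sum_i\hat e_ix_i)^2$, and
the limits can be read off directly.

{\it Case 1.} Under the null, $T_n\dto\tau^2\kappa(Z^2-1)+\mu_0$ with
$Z\sim N(0,1)$. The weight $\tau^2\kappa$ is the nonzero eigenvalue of
\eqref{eigen}. The equation without $\sigma^2$ gives $\kappa$.

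{\it Case 2.} For $\delta_n=1$ and $\ell(x)=1+x$, we have $\theta^*=1$, $r(x)=x$
and $T_n/n\pto\kappa$. In contrast, $E\{\ell(X)\ell(X')w(X,X')\}=1$.

{\it Case 3.} For $\delta_n=n^{-1/2}$ and $\ell(x)=x$, we have
$T_n\dto\kappa(\tau Z+1)^2-\tau^2$, which is not normal.

\section{Discussions}\label{sec:disc}

\citet{FR} show that their tail condition is necessary for convergence in the
reproducing kernel Hilbert space, so its absence here calls for an explanation.
They assume asymptotic normality only for weight functions in that space. We use
it for all square-integrable weight functions, a class large enough to contain
almost every path of $\xi$. For sums of residuals the larger class costs
nothing, since the univariate central limit theorem needs only a second moment.

The argument works unchanged for any jointly measurable centred Gaussian process
with unit variance and its covariance $w$. It does rely on $w$ being positive
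semidefinite, and it gives no rate of convergence.

\appendix
\setcounter{section}{1}
\setcounter{equation}{0}
\setcounter{lem}{0}
\section*{Appendix}

\begin{proof}[Proof of Lemma \ref{lem:xi}]
Let $U=Z\alpha$, where $Z\sim N(0,1)$ and $\alpha\sim N(0,I_p)$ are independent,
and let $\psi_x(u)=\cos(u^\top x)+\sin(u^\top x)$. As $U$ is symmetric,
\[
  E\{\psi_x(U)\psi_{x'}(U)\}=E\cos\{U^\top(x-x')\}
  =E\exp(-Z^2\|x-x'\|^2/2)=w(x,x').
\]
Let $\phi_k(x)$ be the coefficients of $\psi_x$ in an orthonormal basis of $L^2$
of the law of $U$. They are continuous in $x$, and
$\sum_k\phi_k(x)\phi_k(x')=w(x,x')$ by Parseval's identity. For each $x$ the
series $\sum_k\gamma_k\phi_k(x)$ has independent centred terms with summable
variances, so it converges almost surely and in $L^2$. Let $\xi(x)$ be its sum
where it converges and $0$ elsewhere.
\end{proof}

\subsection*{Conditions}

These are the conditions of \citet{LZ}.
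\begin{enumerate}[label=(\alph*)]
\item The pairs $(x_i,y_i)$ are independent copies of $(X,Y)$, and $EY^2<\infty$.
\item $\Theta$ is a compact convex set.
\item $g(x,\theta)$ is Borel in $x$ and of class $C^2$ in $\theta$.
\item Each of $g^2$, $\|\dot g\|^2$, $(Y-g)^2\|\dot g\|^2$ and
$\|(Y-g)\ddot g\|$, evaluated at $(X,\theta)$, has an integrable supremum over
$\theta\in\Theta$.
\item $E\{Y-g(X,\theta)\}^2$ has exactly one minimizer $\theta^*$ in $\Theta$,
and under \eqref{null} it is interior.
\item $H$ is invertible.
\end{enumerate}
In Part 1 of Theorem~\ref{thm:alt}, (a)--(e) refer to the fixed alternative. In
Parts 2 and 3, (a)--(f) refer to the null model, and (a) and (d) also to the
models \eqref{alt}. Subtraction then gives
\begin{equation}\label{ell}
  E\ell^2(X)<\infty,\qquad E\sup_\theta\|\ell(X)\ddot g(X,\theta)\|<\infty .
\end{equation}

Besides the univariate central limit theorem we use three textbook results.
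\begin{itemize}
\item {\it Uniform law of large numbers} \citep[Theorem 2]{Jennrich}. If
$a(z,\theta)$ is measurable in $z$, continuous in $\theta$ on a compact set, and
$E\sup_\theta|a|<\infty$, then $Ea$ is continuous in $\theta$ and
$\sup_\theta|E_na-Ea|\to0$ almost surely for i.i.d.\ data.
\item {\it Continuity theorem} \citep[Section XIII.1]{Feller}. If $W_n$ and $W$
are nonnegative random variables and $Ee^{-uW_n}\to Ee^{-uW}$ for all $u>0$, then
$W_n\dto W$.
\item {\it Spectral theorem.} The integral operator of a symmetric kernel in
$L^2(\nu\otimes\nu)$ has an orthonormal basis of eigenfunctions in $L^2(\nu)$.
\end{itemize}

Call a Borel function $f$ {\it admissible} if $\int(1+\sigma^2)f^2dF<\infty$,
and put
\[
  Pf=f-\dot g^\top H^{-1}\int\dot gf\,dF .
\]
By (d), $Pf$ is admissible too. The next lemma is the usual least squares
expansion.

\begin{lem}\label{lem:lin}
Under \eqref{null} and (a)--(f), $E_n\hat e^2\pto E\varepsilon^2$, and for each
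fixed admissible $f$,
\[
  R_n(f)=\sqrt n\,E_n\{\varepsilon\,Pf(X)\}+o_p(1)\dto N(0,\|Pf\|_\nu^2).
\]
\end{lem}

\begin{proof}
Put $e(\theta)=Y-g(X,\theta)$. By the uniform law, $E_ne(\theta)^2$ converges
uniformly to the continuous function
$E\varepsilon^2+E\{g(X,\theta_0)-g(X,\theta)\}^2$. By (e), its only minimizer on
the compact set $\Theta$ is $\theta_0$. Hence $\hat\theta_n\pto\theta_0$ and
$E_n\hat e^2\pto E\varepsilon^2$.

Let $q(x,\theta)$ be either $f(x)$ or a coordinate of $\dot g(x,\theta)$. The
gradient of $eq$ in $\theta$ is $e\dot q-q\dot g$. It has an integrable supremum
by (d) and the Cauchy--Schwarz inequality. Its mean at $\theta_0$ is
$-E(q\dot g)$, because $E(\varepsilon|X)=0$. The mean value theorem and the
uniform law give
\begin{equation}\label{mvt}
  E_n\{\hat e\,q(X,\hat\theta_n)\}
  =E_n\{\varepsilon\,q(X,\theta_0)\}
   -\{E(q\dot g)+o_p(1)\}^\top(\hat\theta_n-\theta_0).
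\end{equation}
For the coordinates of $\dot g$, the left side vanishes whenever $\hat\theta_n$
is interior. Thus
$\hat\theta_n-\theta_0=\{H^{-1}+o_p(1)\}E_n(\varepsilon\dot g)$ with probability
tending to one, and $E_n(\varepsilon\dot g)=O_p(n^{-1/2})$ by (d). Substituting
into \eqref{mvt} with $q=f$ gives the expansion. Its summands are i.i.d.\ with
mean $0$ and variance $\|Pf\|_\nu^2$.
\end{proof}

\subsection*{Proofs of the theorems}

\begin{proof}[Proof of Theorem \ref{thm:null}]
{\it Convergence.} Since $E\int(1+\sigma^2)\xi^2dF=1+E\varepsilon^2<\infty$,
almost every path of $\xi$ is admissible. Put $\eta=P\xi$. As $\gamma$ is
independent of the data, Lemma~\ref{lem:lin} applied to each such path gives
\[
  E[\exp\{\ii tR_n(\xi)\}\,|\,\gamma]\to\exp(-t^2\|\eta\|_\nu^2/2)
  \quad\text{almost surely.}
\]
By \eqref{key} and bounded convergence,
$E\exp(-t^2Q_n/2)\to E\exp(-t^2\|\eta\|_\nu^2/2)$ for every $t$. The continuity
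theorem gives $Q_n\dto\|\eta\|_\nu^2$, and then \eqref{diag} gives
\begin{equation}\label{limit}
  T_n\dto\|\eta\|_\nu^2-E\varepsilon^2 .
\end{equation}

{\it Form of the limit.} We have $\eta(x)=\xi(x)-\dot g(x)^\top H^{-1}A$ with
$A=\int\dot g\xi\,dF$. By Fubini's theorem, $E\{A\xi(x)\}=E_1(x)$ and
$E(AA^\top)=B$. So $\eta$ has covariance $h$, and
\begin{equation}\label{trace}
  E\|\eta\|_\nu^2=\int h(x,x)\,d\nu(x)=E\varepsilon^2+\mu_0 .
\end{equation}
This is finite, because $E_1$ is bounded and $\int\|\dot g\|^2d\nu<\infty$.
Since $h(x,x')^2\le h(x,x)h(x',x')$, the spectral theorem applies to
\eqref{eigen}.

Expand $\eta$ in the resulting basis. The coordinates of $A$, and hence the
variables $\eta(x)$ and the coefficients $\langle\eta,s\rangle_\nu$, lie in
$\mathcal G$: by Fubini's theorem they are orthogonal to $\mathcal G^\perp$.
They are therefore centred and jointly Gaussian. For basis functions $s,s'$,
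where $s$ has eigenvalue $\lambda$,
\[
  E\{\langle\eta,s\rangle_\nu\langle\eta,s'\rangle_\nu\}
  =\iint h(x,x')s(x')s'(x)\,d\nu(x')\,d\nu(x)=\lambda\langle s,s'\rangle_\nu .
\]
So all eigenvalues are nonnegative, the coefficients with $\lambda=0$ vanish
almost surely, and the $Z_k=\lambda_k^{-1/2}\langle\eta,s_k\rangle_\nu$ are
independent $N(0,1)$. Parseval's identity gives
$\|\eta\|_\nu^2=\sum_k\lambda_kZ_k^2$, and \eqref{trace} becomes
$\sum_k\lambda_k=E\varepsilon^2+\mu_0$. Thus the limit in \eqref{limit} equals
$\sum_k\lambda_k(Z_k^2-1)+\mu_0$.

Finally, $\int\dot g^\top H^{-1}BH^{-1}\dot g\,dF$ and
$\int\dot g^\top H^{-1}E_1\,dF$ both equal $\operatorname{tr}(H^{-1}B)$. This
gives the formula for $\mu_0$ when $\sigma^2$ is constant.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:alt}]
{\it Part 1.} The uniform law and (e) give $\hat\theta_n\pto\theta^*$ and
$E_n\hat e^2=O_p(1)$, as in Lemma~\ref{lem:lin}. Applied to
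$\{Y-g(X,\theta)\}f(X)$, the uniform law also gives
$n^{-1/2}R_n(f)\pto\int rf\,dF$ for each admissible $f$. Use \eqref{key} with
$t/\sqrt n$ in place of $t$ and condition on $\gamma$. By bounded convergence,
\[
  E\exp\{-t^2Q_n/(2n)\}\to E\exp\Big(\ii t\int r\xi\,dF\Big)=\exp(-t^2v/2),
\]
where $v=E\{r(X)r(X')w(X,X')\}$. Hence $Q_n/n\pto v$, and $T_n/n\pto v$ by
\eqref{diag}.

{\it Part 2.} Let $\delta_n\to0$. In the proof of Lemma~\ref{lem:lin}, the null
residual $e(\theta)$ is replaced by $e(\theta)+\delta_n\ell$. This changes the
least squares criterion by $E_n(2\delta_n\ell e+\delta_n^2\ell^2)$ and the
averaged gradient by $\delta_nE_n(\ell\dot q)$. By \eqref{ell}, both changes are
$o_p(1)$ uniformly in $\theta$. So $\hat\theta_n\pto\theta_0$ and
$E_n\hat e^2\pto E\varepsilon^2$ still hold, and \eqref{mvt} holds with
$\varepsilon+\delta_n\ell$ in place of $\varepsilon$. Eliminating
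$\hat\theta_n-\theta_0$ as before,
\begin{equation}\label{local}
  R_n(f)=\sqrt n\,E_n\{\varepsilon\,Pf(X)\}
   +\sqrt n\,\delta_n\int\ell\,Pf\,dF+o_p(1+\sqrt n\,|\delta_n|).
\end{equation}
If $\sqrt n\,\delta_n\to\infty$, then
$R_n(f)/(\sqrt n\,\delta_n)\pto\int\ell\,Pf\,dF$. The variable
$L=\int\ell\eta\,dF$ lies in $\mathcal G$ and has variance $\Delta_\mu$. The
argument of Part 1, with $t/(\sqrt n\,\delta_n)$ in \eqref{key}, gives
$T_n/(n\delta_n^2)\pto\Delta_\mu$.

{\it Part 3.} Now \eqref{local} gives
$R_n(f)\dto N(\int\ell\,Pf\,dF,\|Pf\|_\nu^2)$. With the $Z_k$ of the previous
proof, \eqref{key} and bounded convergence yield
\begin{equation}\label{noncentral}
  E\exp(-t^2Q_n/2)\to E\exp\Big(\ii tL-\frac{t^2}2\sum_k\lambda_kZ_k^2\Big).
\end{equation}
Put $b_k=E(LZ_k)$, which equals $m_k/(2\sqrt{\lambda_k})$ by Fubini's theorem.
Then $L-\sum_kb_kZ_k$ is centred normal with variance
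$c=\Delta_\mu-\sum_kb_k^2\ge0$ and is independent of the $Z_k$. So the limit in
\eqref{noncentral} is $e^{-t^2c/2}$ times the product over $k$ of
\[
  E\exp(\ii tb_kZ_k-t^2\lambda_kZ_k^2/2)
  =E\exp\{-t^2(b_k+\sqrt{\lambda_k}Z_k)^2/2\}.
\]
The two sides agree because both equal
$E\exp\{\ii tZ(b_k+\sqrt{\lambda_k}Z')\}$ for independent standard normal $Z$
and $Z'$. By the continuity theorem,
\[
  Q_n\dto c+\sum_k(b_k+\sqrt{\lambda_k}Z_k)^2
  =\Delta_\mu+\sum_km_kZ_k+\sum_k\lambda_kZ_k^2 .
\]
The result follows from \eqref{diag} and
$E\varepsilon^2=\sum_k\lambda_k-\mu_0$.
\end{proof}

\end{document}
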